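\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheoremstyle{cond}{}{}{\itshape}{}{\bfseries}{}{ }{(\thmname{#1}\thmnumber{#2})}
\theoremstyle{cond}
\newtheorem{assumption}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Bound on the Cost of Unsupervised Filtering\\
in Predictive Biomarker Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biomarker studies often test only the most variable genes, or scores built
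from the genes' sample covariance. This step is regarded as free because it
ignores the outcome. Its classical justification requires null genes to be
independent of the response. The uniCATE method of Boileau et al.\ tests a
weaker hypothesis, zero covariance with the treatment effect, and we determine
what filtering costs there. Consider a randomized trial with a fixed outcome
regression, a pseudo-outcome with bounded standardized eighth moment, and
jointly normal null biomarkers of arbitrary number and correlation. We prove
that choosing any linear score from their sample mean and covariance biases
the Wald statistic by at most $\sqrt3$ asymptotically, and we construct trials
that attain this bound. The worst-case asymptotic one-sided critical value is
exactly the usual one plus $\sqrt3$ at levels up to $2\times10^{-4}$. At other
levels up to $1/2$ it exceeds that sum by at most $0.4$. The proof rests on a
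sharp, dimension-free inequality for canonical correlations. Joint normality
cannot be dropped: we construct trials with a binary outcome and uncorrelated,
marginally standard normal biomarkers in which variance filtering drives the
false discovery rate to one.
\end{abstract}

\section{Introduction}

A clinical trial with tumor sequencing records tens of thousands of expression
levels on a few hundred patients. Analysts reduce these measurements before
asking which of them modify the treatment effect. They keep the most variable
genes, average over co-expression modules, or extract principal components. As
none of these operations uses treatments or outcomes, the features they
produce are usually tested as if they had been fixed in advance.

Boileau et al.\ \cite{boileau} measure a biomarker's predictive importance by
the slope of the treatment effect's linear projection on it. Their procedure,
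uniCATE, tests this slope without assuming that the relationship is linear.
Their limit theorem concerns a prespecified biomarker, whereas their
application concerns the 500 most variable of 22,997 genes. We ask how far the
theorem extends to features chosen in this way.

The closest earlier result is due to L\"auter \cite{lauter} and L\"auter,
Glimm and Kropf \cite{lgk}. For normal measurements whose distribution does
not depend on the group label, a linear score may be chosen as any function of
the pooled covariance matrix, in any dimension, and its $t$-test remains
exact. Bourgon, Gentleman and Huber \cite{bourgon} justify variance filtering
through the independence of the filter and test statistics under the null.
Recent screening procedures build on the same principle \cite{screen}, and
Posch and Proschan \cite{posch} treat blinded adaptations under a strong null
hypothesis. These arguments do not cover uniCATE, because a zero projection
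slope does not imply independence.

Buja et al.\ \cite{buja} explain the difficulty: regressors are not ancillary
for a projection slope. Moscovich and Rosset \cite{moscovich} exhibit a
related bias when unsupervised preprocessing precedes cross-validation.
Simultaneous inference \cite{berk} protects against every filter, at a cost of
order $\sqrt{\log p}$ for one of $p$ genes and $\sqrt p$ for an arbitrary
linear score. The information bound of Russo and Zou \cite{russo} likewise
grows with the entropy of the choice.

We show that for jointly normal null biomarkers, and filters based on their
first two sample moments, the worst-case asymptotic bias is $\sqrt3$ standard
errors. The pseudo-outcome need only satisfy a moment condition. It may be
nonlinear and heteroskedastic, and $p$ may grow at any rate with the sample
size. To our knowledge, no dimension-free bound was known under this null
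hypothesis. We also show that without joint normality, the variance filter
alone can cost a multiple of $\sqrt{\log p}$.

Section~\ref{sec:param} defines the parameters and filters.
Section~\ref{sec:inf} states the bounds, and Section~\ref{sec:dgp} gives the
examples that limit them. Section~\ref{sec:app} considers the design used in
\cite{boileau}, and Section~\ref{sec:disc} describes what remains open.

\section{Variable Importance Parameters and Filters}\label{sec:param}

We observe $n$ independent copies of $(W,A,Y)$. The pre-treatment covariates
$W$ include the biomarkers $B\in\R^p$. The binary treatment $A$ is randomized
with known probabilities $g(a,W)>0$, and $Y=Y^{(A)}$ is the outcome. Let
$\bar Q$ be a fixed, possibly incorrect, outcome regression. As in Corollary~1
of \cite{boileau}, it may have been fit to separate data, on which we
condition. The pseudo-outcome
\[
 T=\frac{2A-1}{g(A,W)}\{Y-\bar Q(A,W)\}+\bar Q(1,W)-\bar Q(0,W)
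\]
has conditional mean $\E[Y^{(1)}-Y^{(0)}\mid W]$. The importance of biomarker
$j$ is $\Psi_j=\Cov(T,B_j)/\Var(B_j)$, and we call the biomarker \emph{null}
if $\Psi_j=0$.

For weights $a\in\R^p$, let $X_1,\dots,X_n$ be the sample values of the score
$a^\top B$, centered at their mean. The estimated importance of the score and
its Wald statistic are
\[
 \hat\Psi=\frac{\sum_iX_iT_i}{\sum_iX_i^2},\qquad
 Z(a)=\frac{\sum_iX_iT_i}
 {\{\sum_iX_i^2(T_i-\bar T-\hat\Psi X_i)^2\}^{1/2}}.
\]
We set $Z(a)=0$ if a denominator vanishes, and write $Z_j$ for the statistic
of biomarker $j$. The variance formula in \cite{boileau} omits $\bar T$. We
include it because the score is centered at its sample mean. Our examples have
$\E T=0$, and their conclusions hold for either version.

A \emph{moment filter} is a measurable choice of weights $\hat a$ from the
biomarkers' sample mean $\bar B$, their sample covariance matrix $\hat\Sigma$,
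and an independent random seed. Examples are the $k$th most variable gene, the
most highly expressed gene, a principal component, and the average of a gene
cluster defined by Pearson correlations. No continuity or stability is
required.

\section{Inference}\label{sec:inf}

Fix a constant $K\ge106$; this lower limit serves only to admit our example.
Let $\bar\Phi$ be the standard normal upper tail function. Proofs are
collected in Section~\ref{sec:proofs} of the Appendix.

\begin{assumption}\label{a:normal}
Normal biomarkers: $B$ is multivariate normal, with any mean and any, possibly
singular, covariance matrix.
\end{assumption}
\begin{assumption}\label{a:moment}
Moments: $0<\Var(T)<\infty$ and $\E(T-\E T)^8\le K\Var(T)^4$.
\end{assumption}
\begin{assumption}\label{a:null}
Null hypothesis: $\Cov(T,B)=0$.
\end{assumption}

A\ref{a:normal} is the distributional assumption of L\"auter's theorem, and
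A\ref{a:null} replaces its independence hypothesis. Under A\ref{a:null} the
estimating functions $TB_j$ can be correlated with the biomarkers' first and
second moments, so a filter can partly predict the estimation errors. There
are $p$ canonical correlations between these two collections of variables. Our
first result bounds the sum of their squares by a constant.

\begin{theorem}\label{thm:trace}
Let $G\sim N(0,I_r)$, and let $T$ satisfy $\E T=0$, $\E[TG]=0$ and
$0<\E[T^2(1+|G|^2)]<\infty$. Let $h(G)$ be the coordinatewise $L^2$ projection
of $TG$ on the polynomials in $G$ of degree at most two. Put
$V=\E[T^2GG^\top]$ and $D=\E[hh^\top]$. Then
\[
 \tr(V^{-1}D)\le3.
\]
No smaller constant holds for all $r$.
\end{theorem}

When $V=\E[T^2]I$, the bound is immediate from a Hermite expansion. For the
sandwich standard error, $V$ can be much smaller than this in some directions.
The theorem shows that a filter gains nothing from them in the worst case.

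For fixed $p$, Theorem~\ref{thm:trace} suggests a bias of at most $\sqrt3$.
When $p$ exceeds $n$, however, every centered vector in $\R^n$ can be the
score vector of some weights, and $\hat\Sigma$ has no normal approximation.
The bound holds nonetheless. Define
\[
 \pi_n(x)=\sup\Prob\{Z(\hat a)>\sqrt3+x\},
\]
where the supremum is over all $p$, all distributions satisfying
A\ref{a:normal}--A\ref{a:null}, and all moment filters.

\begin{theorem}\label{thm:main}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Along any sequence of such dimensions, distributions and filters,
$Z(\hat a)$ is tight. Every limit law has mean at most $\sqrt3$ in absolute
value and second moment at most $4$. One such limit law is $N(\sqrt3,1)$.
\item[(b)] For every $x\ge3.5$, \ $\pi_n(x)\to\bar\Phi(x)$.
\item[(c)] For every $x\ge0$, \ $\liminf\pi_n(x)\ge\bar\Phi(x)$ and
$\limsup\pi_n(x+0.4)\le\bar\Phi(x)$.
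\end{enumerate}
\end{theorem}

Part (b) does not follow from the bound on the bias, because the shift induced
by a filter is itself random. In the directions where this shift fluctuates,
the remaining noise in the statistic is smaller. The proof balances the two
effects.

For the variance filter, predictive biomarkers may also be present.

\begin{corollary}\label{cor:fwer}
Assume A\ref{a:normal} and A\ref{a:moment}. Fix $m\ge1$ and $\alpha\in(0,1)$,
and let $\bar\Phi(x)=\alpha/(2m)$. Retain the $m$ biomarkers of largest sample
variance, breaking ties by index, and report those with $|Z_j|>x+\sqrt3$. If
$x\ge3.5$, the expected number of null biomarkers reported is at most
$\alpha+o(1)$, uniformly over $p$ and the distribution. If $x<3.5$, the same
holds after adding $0.4$ to the threshold.
\end{corollary}

The familywise error rate and the false discovery rate (FDR) obey the same
bound. At $\alpha=0.05$, the condition $x\ge3.5$ holds for $m\ge108$.

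\section{Least Favorable Data-Generating Processes}\label{sec:dgp}

Both examples are trials with $W=B$ and $g=1/2$ in which $\bar Q$ is the true
outcome regression. Nuisance estimation plays no part in them.

\subsection{Jointly Normal Biomarkers}

Let $B\sim N(0,I_p)$ and $Y=(A-\frac12)\tau(B)$, so that $T=\tau(B)$, where
\begin{equation}\label{eq:example}
 \tau(B)=\frac1{\sqrt{6p}}\sum_{j=1}^p(B_j^3-3B_j),\qquad
 \hat a_j=\hat\Sigma_{jj}-1.
\end{equation}
Every biomarker is null, and the filter weights each by its excess sample
variance. We show in the Appendix that, for fixed $p$,
\begin{equation}\label{eq:limit}
 Z(\hat a)\overset{D}{\longrightarrow}
 \sqrt{\frac3{p+6}}\,\chi_p+\sqrt{\frac{p+3}{p+6}}\,N,
\end{equation}
where $N$ is standard normal and independent of $\chi_p$. As $p$ grows, this
law tends to $N(\sqrt3,1)$. A nominal two-sided 5\% test then rejects about
41\% of the time.

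The restrictions in Theorem~\ref{thm:main} are needed. In the same trial, the
weights $\sum_i\tau(B_i)B_i$, summed over patients, use only the biomarkers
but are not a moment filter. They give $Z\to\chi_p$. If instead $T$ is the
first biomarker, so that A\ref{a:null} fails, a filter can select the null
biomarker most correlated with it. The statistic then converges to the maximum
of $p-1$ independent standard normals.

\subsection{Marginally Normal Biomarkers}

Let $S$ be a fair random sign, representing a latent disease subtype, and let
$G_1,\dots,G_p$ be standard normals, all independent. Put
\begin{equation}\label{eq:bad}
 B_j=S\,|G_j|\operatorname{sign}(G_j^2-2\log2),\qquad
 Y^{(1)}=\frac{1+S}2,\qquad Y^{(0)}=\frac{1-S}2.
\end{equation}

\begin{theorem}\label{thm:bad}
In trial \eqref{eq:bad}, the biomarkers are uncorrelated, each is standard
normal, and A\ref{a:moment} and A\ref{a:null} hold. Fix $m$, and let
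$p\to\infty$ with $\log p=o(\sqrt n)$. For each of the $m$ biomarkers of
largest sample variance,
\[
 \frac{Z_j}{\sqrt{2\log p}}\overset{P}{\longrightarrow}
 \frac{2\log2}{\sqrt\pi}\approx0.782.
\]
Hence the Benjamini--Hochberg procedure \cite{bh}, applied at any fixed level
to the retained biomarkers, reports all of them with probability tending to
one. Its FDR tends to one.
\end{theorem}

No dimension-free correction is therefore possible from assumptions on the
marginal distributions and the covariance matrix alone.

\section{Implications for the IMmotion Design}\label{sec:app}

The IMmotion 150 analysis in \cite{boileau} has $m=500$ and $p=22{,}997$. In
trial \eqref{eq:bad} with these dimensions and large $n$, the retained null
statistics have mean about $1.87$. Blindness to the outcome thus does not by
itself justify nominal $p$-values. We have not reanalyzed the trial, and the
example does not show that its findings are false.

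At familywise level 5\%, the Bonferroni threshold is $3.89$ for 500 genes and
$4.74$ for all genes. Corollary~\ref{cor:fwer} gives $5.62$, so for single
genes at this scale it is cheaper to adjust for the whole list. The
dimension-free bound matters for derived scores, where no finite list exists.
Under A\ref{a:normal}--A\ref{a:null}, a principal component or module average
computed from all the genes can be tested at asymptotic one-sided level 5\%
with critical value $3.78$. No value below $3.37$ is valid for all moment
filters.

\section{Discussion}\label{sec:disc}

Moment filters of normal biomarkers are free under independence. Under zero
covariance they cost up to $\sqrt3$ standard errors, in any dimension. Without
joint normality their cost is unbounded.

We determine the exact critical value only for $x\ge3.5$. For smaller $x$ our
bounds differ by $0.4$. Sharpness is over all moment filters, and a particular
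one, such as selecting the most variable gene, may have a smaller worst case.
The number of retained features is fixed, and we do not treat outcome
regressions cross-validated on the trial itself.

\section*{Appendix}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a
function or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius
norm. Constants $c,C>0$ depend at most on $K$. For a function $f$ of a
standard normal vector, $f_k$ is its Hermite component of degree $k$. We use
the following standard facts.
\begin{itemize}
\item If $G,G'$ are jointly normal standard vectors with cross-covariance
$\rho I$, then $\E f(G)f(G')=\sum_k\rho^k\|f_k\|^2$. Polynomials of degree $k$
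satisfy $\|f\|_4\le3^{k/2}\|f\|$ \cite{janson}. By polar coordinates, so do
spherical harmonics of degree $k$.
\item If $\GG$ is an $n\times r$ standard normal matrix and $\Gamma$ is
symmetric, then
\begin{equation}\label{eq:hw}
 \|\GG\Gamma\GG^\top-\tr(\Gamma)I\|=O_P(\sqrt n\|\Gamma\|_F+n\|\Gamma\|).
\end{equation}
This is the Hanson--Wright inequality \cite{rv} with a union bound over a
$1/4$-net of the unit sphere of $\R^n$.
\item Yurinskii's coupling \cite[Chap.~10]{pollard} implies the following. A
sum of independent centered vectors $\xi_i\in\R^q$ with
$q\sum_i\E|\xi_i|^3\to0$ can be coupled to within $o_P(1)$ of a centered
normal vector with the same covariance.
\item A convex $1$-Lipschitz function $F$ of a standard normal vector
satisfies $\Prob(F>\E F+x)\le\bar\Phi(x)$ for $x\ge0$. This combines Gaussian
isoperimetry \cite{borell} with the fact that its median is at most its mean
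\cite{kwapien}.
\end{itemize}

\noindent\textbf{Theorem~\ref{thm:trace}: The canonical correlation
inequality.}

\begin{proof}
Rotate coordinates so that $V$, which is positive definite, is diagonal. Let
$H_\gamma$ be the orthonormal Hermite polynomials and
$t_\gamma=\E[TH_\gamma]$, so that $t_\gamma=0$ for $|\gamma|\le1$. Sums over
$\gamma$ run over $|\gamma|\in\{2,3\}$. The recurrence
$G_jH_\beta=\sqrt{\beta_j+1}\,H_{\beta+e_j}+\sqrt{\beta_j}\,H_{\beta-e_j}$
gives
\begin{equation}\label{eq:h}
 h=\nabla\sum_\gamma t_\gamma H_\gamma,\qquad
 D_{jj}=\sum_\gamma\gamma_jt_\gamma^2,\qquad \tr D\le3\E T^2.
\end{equation}
Also $D\preceq V$, since $h$ is a projection.

Put $w_j=1/V_{jj}$ and $\Lambda=\tr(V^{-1}D)=\sum_jw_jD_{jj}$. Discard the
coordinates with $D_{jj}=0$, which occur in no $\gamma$ with $t_\gamma\ne0$.
If at most three remain, then $\Lambda\le3$. Otherwise define
\[
 c_j=w_j^2D_{jj},\qquad Q=\sum_jc_jG_j^2,\qquad
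 f=\sum_\gamma f_\gamma H_\gamma,\quad f_\gamma=(\gamma^\top w)t_\gamma.
\]
Then $\E[1/Q]<\infty$. For every affine function $\ell$ we have
$\E[T(f+\ell)]=\Lambda=\E[T^2Q]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 \Lambda\le\E[(f+\ell)^2/Q].
\end{equation}

For a set $J$ of coordinates, let $G_J=\prod_{j\in J}G_j$ and
$m_J=\E[G_J^2/Q]$. Writing $1/Q=\int_0^\infty e^{-sQ}ds$ and
$\theta_k=(1+2sc_k)^{-1}$, we find
\[
 m_J=\int_0^\infty\prod_k\theta_k^{1/2}\prod_{j\in J}\theta_j\,ds.
\]
Thus $m_J\le m_j$ for $j\in J$, and similarly $\E[G_j^4/Q]\le3m_j$. Note also
that $\sum_jc_jm_j=1$.

Let $\nu_J$ have density $G_J^2/(m_JQ)$ with respect to the normal law. We
claim that, for all real $b_k$,
\begin{equation}\label{eq:poincare}
 \Var_{\nu_J}\Big(\sum_kb_kG_k^2\Big)\le2\sum_kb_k^2\,\E_{\nu_J}G_k^2.
\end{equation}
An inequality of this form, for a different class of weights, underlies the
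(B) theorem of \cite{cfm}. Here $\nu_J$ is a mixture over $s$ of product laws,
under which $G_k^2$ has mean $\theta_k$ or $3\theta_k$. All these means
decrease in $s$, so the covariance matrix of $(G_k^2)_k$ has nonnegative
entries. The weight $G_J^2/Q$ is homogeneous, so under $\nu_J$ the variable
$|G|^2$ is chi-square and independent of $G/|G|$. The $k$th row sum of the
matrix is therefore $\Cov_{\nu_J}(G_k^2,|G|^2)=2\E_{\nu_J}G_k^2$. Using
$2b_kb_l\le b_k^2+b_l^2$ proves \eqref{eq:poincare}.

Group the terms of $f+\ell$ by the set $J$ of coordinates in which they are
odd. Since $Q$ is even in every coordinate, the groups are orthogonal under
the weight $1/Q$. A group with $|J|\ge2$ is a single term $f_\gamma G_J$ and
contributes $f_\gamma^2m_J$ to \eqref{eq:cs}.

A group with $|J|\le1$ has the form $G_J(\sum_kb_kG_k^2+b_0)$, where $\ell$
lets us choose $b_0$ freely. For $\gamma=\one_J+2e_k$, the coefficient $b_k$
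is $f_\gamma/\sqrt2$ if $k\notin J$ and $f_\gamma/\sqrt6$ if $k\in J$. By
\eqref{eq:poincare}, the best $b_0$ gives a contribution of at most
$2\sum_kb_k^2\E[G_J^2G_k^2/Q]$.

In every case, $\gamma$ contributes at most
$f_\gamma^2\min_{j:\gamma_j>0}m_j$. Since
$(\gamma^\top w)^2\le3\sum_j\gamma_jw_j^2$,
\[
 \Lambda\le3\sum_\gamma t_\gamma^2\sum_j\gamma_jw_j^2m_j=3\sum_jc_jm_j=3.
\]
Finally, example \eqref{eq:example} has $V=(1+6/p)I$ and
$h_j=\sqrt{3/(2p)}\,(B_j^2-1)$. Hence $D=(3/p)I$ and $\Lambda=3p/(p+6)\to3$.
\end{proof}

\noindent\textbf{Three lemmas.}

Let $\Sp=\{o\in\R^n:|o|=1,\ \one^\top o=1\}$, a sphere with center $\one/n$.
Write $\av{\cdot}$ for the uniform average over $\Sp$. For a function $\phi$
on a sphere, $\phi^{[k]}$ is its harmonic component of degree $k$, and
$\phi^{[\ge3]}=\sum_{k\ge3}\phi^{[k]}$. Let $O$ be uniform among the
orthogonal matrices that fix $\one$, and put $o_i=O^\top e_i$. These $n$
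points form a uniformly rotated regular simplex inscribed in $\Sp$.

The variance calculation in the first lemma adapts one for random orthonormal
bases \cite{gltz}; see also \cite{kr}.

\begin{lemma}\label{lem:clt}
For $\phi\in L^2(\Sp)$, the variable
$n^{-1/2}\sum_i\{\phi(o_i)-\av\phi\}$ has variance
$\{1+O(n^{-1/2})\}\|\phi^{[\ge3]}\|^2$. Its L\'evy distance from
$N(0,\|\phi^{[\ge3]}\|^2)$ tends to zero, uniformly over $\phi$ with
$\|\phi\|_4$ bounded by a fixed constant.
\end{lemma}

\begin{proof}
Consider a uniformly rotated regular simplex with $d\ge3$ vertices. Seen from
the center, two vertices have cosine $t=-1/(d-1)$. By the Funk--Hecke formula
\cite{ah}, the conditional mean of the centered sum of $\phi$ over the
vertices, given the first vertex, is
\begin{equation}\label{eq:fh}
 \sum_{k\ge1}\lambda_k\phi^{[k]}(o_1),\qquad\lambda_k=1+(d-1)P_k(t).
\end{equation}
Here $P_k(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\eta)^k$ by Laplace's formula, where
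$\eta$ is a coordinate of a uniform unit vector in $\R^{d-2}$. This gives
$\lambda_1=\lambda_2=0$. The quantity raised to the power $k$ has modulus at
most one, so for $k\ge3$,
\[
 |\lambda_k-1|\le d\,\E(t^2+\eta^2)^{3/2}\le Cd^{-1/2}.
\]
By exchangeability the sum has variance
$d\sum_{k\ge1}\lambda_k\|\phi^{[k]}\|^2$, which proves the first claim.

We may therefore replace $\phi$ by $\psi=\phi^{[\ge3]}$, which is also bounded
in $L^4$. Reveal the vertices in order, and let $\E_i$ condition on the first
$i-1$. The other $d=n-i+1$ vertices form a uniformly rotated regular simplex
in a subsphere. Let $\psi_i$ be the restriction of $\psi$ to that subsphere.
The increments of the Doob martingale of $\sum_i\psi(o_i)$ vanish for $d\le2$.
By \eqref{eq:fh}, the others equal $\Delta_i+\Delta_i'$, where
$\Delta_i=\psi_i^{[\ge3]}(o_i)$, both terms have conditional mean zero, and
\[
 \E_i\Delta_i^2\le\E_i\psi(o_i)^2,\qquad
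 \E\Delta_i^4\le C\|\psi\|_4^4,\qquad
 \E\Delta_i'^2\le C\|\psi\|^2/d.
\]
Thus $n^{-1/2}\sum_i\Delta_i'\to0$ in $L^2$, and the $\Delta_i/\sqrt n$
satisfy Lyapunov's condition.

Let $\mathcal V=n^{-1}\sum_i\E_i\Delta_i^2$ and
$\mathcal V^+=n^{-1}\sum_i\E_i\psi(o_i)^2$. By the first claim,
$\E\mathcal V=\|\psi\|^2+o(1)=\E\mathcal V^+ +o(1)$. Since
$\mathcal V\le\mathcal V^+$, their difference tends to zero in $L^1$. Next,
$\mathcal V^+-n^{-1}\sum_i\psi(o_i)^2$ is an average of martingale differences
and has variance $O(1/n)$. The first claim, applied to $\psi^2$, now gives
$\mathcal V=\|\psi\|^2+o_P(1)$. The martingale central limit theorem
\cite[Cor.~3.1]{hh} applies along every subsequence on which $\|\psi\|$
converges, and the uniform statement follows.
\end{proof}

Let $\GG$ be an $n\times r$ standard normal matrix, $\Pc=I-\one\one^\top/n$,
and $U=\Pc\GG/\sqrt n$. For a function $f$ on $\R^r$, define the random
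function $f^*(o)=f(\GG^\top o)$ on $\Sp$. For a unit vector $v\perp\one$, let
$\ell_v(o)=\sqrt n\,v^\top o$. The vector $z=o-\one/n$ has vanishing odd
moments, and
\begin{equation}\label{eq:mom}
 \av{z_iz_k}=\frac{\Pc_{ik}}n,\qquad
 \av{z_iz_kz_lz_m}=\frac{n-1}{n^2(n+1)}
 (\Pc_{ik}\Pc_{lm}+\Pc_{il}\Pc_{km}+\Pc_{im}\Pc_{kl}).
\end{equation}

\begin{lemma}\label{lem:restrict}
For every $r$, each of the following has second moment at most
$Cn^{-1/2}\|f\|^2$:
\begin{enumerate}
\item[(i)] $\av{f^*}-\E f$;
\item[(ii)] $\sup_v|\av{f^*\ell_v}-v^\top U\,\E[f(G)G]|$;
\item[(iii)] $\sup_v\sqrt n\,|\av{f^*\ell_v}|$, if $f_k=0$ for $k\le3$;
\item[(iv)] $\sup_v|\av{f^*(\ell_v^2-1)}|$, if $f_2=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $f_0$ contributes zero to (i), and $f_0+f_1$ contributes
zero to (ii) and (iv). Remove these components. Take $o,o'$ independent and
uniform on $\Sp$, and put $\eta=z^\top z'$ and $\rho=o^\top o'=\eta+1/n$. Each
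fixed $L^k$ norm of $\eta$ or $\rho$ is $O(n^{-1/2})$, and $|\rho|\le1$. Given
$o,o'$, we have $\E f^*(o)f^*(o')=\sum_k\rho^k\|f_k\|^2$.

Bound the suprema by the Euclidean norm of $\sqrt n\av{f^*z}$ or the Frobenius
norm of $\av{f^*(nzz^\top-\Pc)}$, and expand the squares. The four second
moments are at most $\|f\|^2$ times, respectively,
\[
 \E|\rho|,\qquad n\E|\eta\rho^2|,\qquad n^2\E|\eta\rho^4|,\qquad
 \E|(n^2\eta^2-n+1)\rho^3|.
\]
Each is $O(n^{-1/2})$.
\end{proof}

The last lemma handles the limiting normal problem. Its exponential moment
calculation is a variant of the bound on the Wills functional \cite{vitale}.
Let $\lambda(x)=\varphi(x)/\bar\Phi(x)$ be the standard normal hazard
function. It is increasing, and $\lambda(3.5)>3.751$.

\begin{lemma}\label{lem:tail}
Let $\zeta\sim N(0,D)$, where $D\preceq I$ and $\tr D+\beta^2\le3$. Let
$(u,u_0,\sigma)$ be random, with $|u|^2+u_0^2\le1$, $\sigma\ge0$ and
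$\sigma^2\le1-u^\top Du$. Put $\mu=u^\top\zeta+u_0\beta$, and let $N$ be
standard normal and independent of all these variables. Then
\[
 \Prob(\mu+\sigma N>\sqrt3+x)\le
 \begin{cases}
 \bar\Phi(x-1/\sqrt{2\pi})&\text{if }x\ge1/\sqrt{2\pi},\\
 \bar\Phi(x)&\text{if }\lambda(x)\ge3.75.
 \end{cases}
\]
\end{lemma}

\begin{proof}
Write $a=\sqrt3$ and $\zeta=D^{1/2}\xi$, with $\xi$ standard normal and
$D=\operatorname{diag}(d_k)$. The supremum of $\mu+\sigma N$ over admissible
triples is a convex $1$-Lipschitz function of $(\xi,N)$. Its mean is at most
$\E(|\zeta|^2+\beta^2)^{1/2}+\E N_+\le a+1/\sqrt{2\pi}$. This proves the first
bound.

For the second, let $c(s)=\sup_z\bar\Phi(z)e^{sz-s^2/2}\le1$. For $s>0$ the
maximizer solves $\lambda(z)=s$, so the derivative of $\log c$ with respect to
$s^2$ is $\{z/\lambda(z)-1\}/2$. This is increasing, because
$(z/\lambda(z))'=(1+z^2)/\lambda(z)-z>0$ by Mills' inequality. Hence $\log c$
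is convex in $s^2$, and $c(s\sigma)\le c(s)^{\sigma^2}$ for $0\le\sigma\le1$.

Set $s=\lambda(x)$ and $\omega=-2\log c(s)/s^2$. We first check that
\begin{equation}\label{eq:omega}
 \omega\le\frac1y-\frac1{e^y-1}\qquad\text{for }0<y\le s/a.
\end{equation}
The right side decreases from $1/2$, so it suffices to take $y=s/a$. Mills'
inequality gives $c(s)\ge\bar\Phi(s)e^{s^2/2}\ge\{\sqrt{2\pi}(s+1/s)\}^{-1}$.
It is therefore enough that
\[
 \frac{2\log\{\sqrt{2\pi}(s+1/s)\}}{as}\le1-\frac{s/a}{e^{s/a}-1}.
\]
For $s\ge3.75$ the left side decreases and the right side increases. At
$s=3.75$ the left side is below $0.712$ and the right side is above $0.719$.

Condition on everything except $N$. Since $c(s)=\bar\Phi(x)e^{sx-s^2/2}$, the
probability of interest is at most
\[
 c(s\sigma)e^{s(\mu-a-x)+s^2\sigma^2/2}
 \le\bar\Phi(x)\,e^{-sa}\exp\{s\mu-(1-\omega)s^2u^\top Du/2\}.
\]
Add $sa(1-|u|^2-u_0^2)/2\ge0$ to the last exponent and maximize freely over
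$(u,u_0)$. With $y_k=sd_k/a$, the result is
\[
 \frac{sa}2+\frac{s\beta^2}{2a}
 +\sum_k\frac{y_k\xi_k^2}{2\{1+(1-\omega)y_k\}}.
\]
The exponential of the $k$th summand has mean
$[\{1+(1-\omega)y_k\}/(1-\omega y_k)]^{1/2}$, which is at most $e^{y_k/2}$ by
\eqref{eq:omega}. The exponential of the whole expression thus has mean at
most $\exp\{sa/2+s(\beta^2+\tr D)/(2a)\}\le e^{sa}$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}: The filtered Wald statistic.}

\begin{proof}
Take any sequence of dimensions, distributions and filters.

\emph{Step 1: Rotating the patients.} Standardize so that $\E T=0$ and
$\E T^2=1$. Write $B$ as an injective affine image of a standard normal
vector. Append one independent normal coordinate, and use its absolute value
to generate $T$ from its conditional law given $B$. We may then assume that
$T=\tau(G)$, where $G\sim N(0,I_r)$, $B$ is affine in $G$, and
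$\tau_0=\tau_1=0$. Let $\GG$ have the patients' vectors $G_1,\dots,G_n$ as
rows.

As in \cite{lauter,lgk}, we use rotational invariance. For $O$ independent of
$\GG$, the matrix $O\GG$ has the same law as $\GG$. It also has the same
sample mean and covariance, and so gives the same $\hat a$. We study the
statistic $Z$ computed from $O\GG$, conditionally on $\GG$ and the seed.

If the selected score is constant in the sample, then $Z=0$, and the
conclusion of Step 6 holds with $u=0$ and $u_0=\sigma=0$. Otherwise let
$v\perp\one$ be its centered score vector in $\GG$, scaled to unit length, and
put $\phi=\tau^*\ell_v$. The numerator of $Z$ is
$\mathcal N=n^{-1/2}\sum_i\phi(o_i)$. By the triangle inequality, the
denominator differs from $\{n^{-1}\sum_i\phi(o_i)^2\}^{1/2}$ by at most
\begin{equation}\label{eq:den}
 |\bar T|+|\mathcal N|\Big\{n^{-2}\sum_i\ell_v(o_i)^4\Big\}^{1/2}
 =(1+|\mathcal N|)\,O_P(n^{-1/2}).
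\end{equation}
Also $\|\phi\|_4^8\le\av{\tau^{*8}}\av{\ell_v^8}=O_P(1)$ by A\ref{a:moment},
so Lemma~\ref{lem:clt} applies conditionally. It remains to evaluate
$\av{\phi^2}$, $\|\phi^{[\ge3]}\|^2$ and $\sqrt n\av\phi$. All the estimates
below are uniform in $v$.

\emph{Step 2: A small subspace.} Define $V,h,D$ as in
Theorem~\ref{thm:trace}. For a unit vector $e$ and $\delta>0$,
Cauchy--Schwarz gives
\[
 e^\top Ve\ge\delta^2\big[1-\{\E T^4\,\Prob(|e^\top G|\le\delta)\}^{1/2}\big].
\]
Thus $V\succeq cI$. The second Hermite component of $\tau^2$ is
$\{G^\top(V-I)G-\tr(V-I)\}/2$, so $\|V-I\|_F^2\le2\E T^4$. By \eqref{eq:h} and
hypercontractivity, $\E h=0$, $\tr D\le3$ and $\E|h|^4\le C$.

Let $\epsilon=1/\log n$. Let $\mathcal H$ be spanned by those eigenvectors of
$V-I$ and of $D$ whose eigenvalues exceed $\epsilon$ in absolute value. Its
dimension is $q=O(\log^2n)$. Let $\Pi$ be the orthogonal projection on
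$\mathcal H$, and put $\Pi'=I-\Pi$ and $\Gamma=V-\Pi V\Pi-\Pi'$. Then
\begin{equation}\label{eq:small}
 \|\Gamma\|\le2\epsilon,\quad\|\Gamma\|_F\le C,\quad
 \|\Pi'D\|_F^2\le3\epsilon,\quad\|\Pi U^\top U\Pi-\Pi\|=o_P(1).
\end{equation}
Put $y=\Pi U^\top v$ and $y_0=|v-Uy|$. The last relation gives
$|y|^2+y_0^2=1+o_P(1)$.

\emph{Step 3: The denominator.} On $\Sp$, the second Hermite component of
$\tau^2$ becomes $o^\top Mo/2$, where $M=\GG(V-I)\GG^\top-\tr(V-I)I$.
Lemma~\ref{lem:restrict}(i), (iv) and \eqref{eq:mom} give
\[
 \av{\phi^2}=1+\frac{(n-1)v^\top Mv-\tr(\Pc M)}{n(n+1)}+o_P(1).
\]
The variable $\tr(\Pc M)$ has mean zero and variance $O(n)$. Write
$V-I=\Pi(V-I)\Pi+\Gamma$. The first term has trace $O(\sqrt q)$, and the
second contributes $o_P(n)$ to $M$ by \eqref{eq:hw}. Therefore
\begin{equation}\label{eq:var}
 \av{\phi^2}=1+y^\top(V-I)y+o_P(1)=s_n^2+o_P(1),\qquad
 s_n^2:=y^\top Vy+y_0^2.
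\end{equation}
With probability tending to one, $c\le s_n\le C$.

\emph{Step 4: The remaining noise.} The function $y^\top h^*$ is a polynomial
of degree at most two on $\Sp$. Hence
$\|\phi^{[\ge3]}\|^2\le\av{(\phi-y^\top h^*)^2}$. Let $e,e'$ range over an
orthonormal basis of $\mathcal H$. Apply Lemma~\ref{lem:restrict}(ii) to
$\tau\,e^\top h$, for which $\E[\tau(e^\top h)G]=De$, and apply (i) to
$(e^\top h)(e'^\top h)$. These functions are bounded in $L^2$, so
\[
 \av{(\phi-y^\top h^*)^2}
 =\av{\phi^2}-2v^\top UDy+y^\top Dy+O_P(qn^{-1/4}).
\]
Now $v^\top UDy=y^\top Dy+v^\top U\Pi'Dy$, and
$\E\|U\Pi'D\|_F^2\le3\epsilon$. Thus
\begin{equation}\label{eq:noise}
 \|\phi^{[\ge3]}\|^2\le s_n^2-y^\top Dy+o_P(1).
\end{equation}

\emph{Step 5: The shift.} By Lemma~\ref{lem:restrict}(iii), replacing $\tau$
by $\tau_2+\tau_3$ changes $\sqrt n\av\phi$ by $o_P(1)$. Since $|o|=1$,
multilinearity of Wick products \cite[Chap.~3]{janson} gives
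\[
 \tau_2^*(o)=\sum_{k,l}o_ko_lR_{kl},\qquad
 \tau_3^*(o)=\sum_{k,l,m}o_ko_lo_mR_{klm}.
\]
Here $R_{kl}$ and $R_{klm}$ are the symmetric coefficient tensors of $\tau_2$
and $\tau_3$, applied to the Wick products of the indicated rows of $\GG$.
They are symmetric in their indices and have $L^2$ norm at most one. For
$l\ne k$, \eqref{eq:h} gives $2R_{kl}+3R_{kll}=G_k^\top h(G_l)$. By
\eqref{eq:mom},
\[
 \sqrt n\av{(\tau_2^*+\tau_3^*)\ell_v}
 =\sum_kv_k\Big\{\frac2n\sum_lR_{kl}+\frac{3(n-1)}{n(n+1)}\sum_lR_{kll}
 +\frac6{n^2(n+1)}\sum_{l,m}R_{klm}\Big\}.
\]
Let $\zeta=n^{-1/2}\sum_lh(G_l)$, and let $\zeta_{-k}$ omit the $k$th term.
The expression in braces equals $n^{-1/2}G_k^\top\zeta_{-k}$ up to $O(1/n)$ in
$L^2$. Replacing $\Pi\zeta_{-k}$ by $\Pi\zeta$ costs a further $O(\sqrt q/n)$.
These errors form a vector of length $o_P(1)$. Hence
\[
 \sqrt n\av\phi=y^\top\zeta+v^\top b+o_P(1),\qquad
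 b_k=n^{-1/2}G_k^\top\Pi'\zeta_{-k}.
\]

We claim that $|b|^2=\beta^2+o_P(1)$, where $\beta^2=\tr(\Pi'D)$, and that
$|\Pi U^\top b|=o_P(1)$. For a unit vector $e\in\mathcal H$, let $F_k$ be
either of
\[
 (G_k^\top\Pi'\zeta_{-k})^2-|\Pi'\zeta_{-k}|^2,\qquad
 (e^\top G_k)(G_k^\top\Pi'\zeta_{-k}).
\]
It is bounded in $L^2$ and has mean zero given the other rows. For $l\ne k$,
deleting the $l$th term of $\zeta_{-k}$ changes $F_k$ by $O(n^{-1/2})$ in
$L^2$ and makes it uncorrelated with $F_l$. Thus
$\|n^{-1}\sum_kF_k\|=O(n^{-1/4})$.

The first choice of $F_k$ gives $|b|^2=|\Pi'\zeta|^2+o_P(1)$. The variable
$|\Pi'\zeta|^2$ has mean $\beta^2$ and variance at most
$2\|\Pi'D\Pi'\|_F^2+\E|h|^4/n=o(1)$. The second choice, over a basis of
$\mathcal H$, gives $|\Pi\GG^\top b|/\sqrt n=o_P(1)$. Centering $\GG$ changes
this by at most $|\Pi\bar G|\,|b|=o_P(1)$. The claim follows. Writing
$v=Uy+(v-Uy)$, we conclude that
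\begin{equation}\label{eq:shift}
 \sqrt n\av\phi=y^\top\zeta+\vartheta y_0\beta+o_P(1)
 \qquad\text{for some random }|\vartheta|\le1.
\end{equation}

\emph{Step 6: Upper bounds.} Let $V_{\mathcal H}$ and $D_{\mathcal H}$ be the
compressions of $V$ and $D$ to $\mathcal H$. Define
\[
 u=\frac{V_{\mathcal H}^{1/2}y}{s_n},\quad
 u_0=\frac{\vartheta y_0}{s_n},\quad
 \zeta'=V_{\mathcal H}^{-1/2}\Pi\zeta,\quad
 D'=V_{\mathcal H}^{-1/2}D_{\mathcal H}V_{\mathcal H}^{-1/2}.
\]
Then $|u|^2+u_0^2\le1$ and $\Cov(\zeta')=D'\preceq I$. By \eqref{eq:small} and
Theorem~\ref{thm:trace},
\[
 \tr D'+\beta^2=\tr\{(V-\Gamma)^{-1}D\}\le(1+C\epsilon)\tr(V^{-1}D)\le3+o(1).
\]
Yurinskii's coupling replaces $\zeta'$ by a normal vector at cost $o_P(1)$,
since $qn^{-1/2}\to0$. Shrinking this vector and $\beta$ by a factor $1-o(1)$
makes $\tr D'+\beta^2\le3$.

Apply Lemma~\ref{lem:clt} to $\phi$, and its variance bound to $\phi^2$.
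Together with \eqref{eq:den} and \eqref{eq:var}--\eqref{eq:shift}, this shows
that the law of $Z$ is within L\'evy distance $o(1)$ of that of
\[
 u^\top\zeta'+u_0\beta+\sigma N,\qquad\sigma^2\le1-u^\top D'u,
\]
with $N$ independent of the other variables. This sum has absolute mean at
most $\sqrt3$ and second moment at most $4$, which gives the bounds in (a).
Lemma~\ref{lem:tail}, applied at slightly smaller thresholds, gives the upper
bounds in (b) and (c). There is room to lower the thresholds because
$\lambda(3.5)>3.75$ and $1/\sqrt{2\pi}<0.4$. Since the sequence was arbitrary,
the bounds hold for the supremum $\pi_n$.

\emph{Step 7: Lower bounds.} In example \eqref{eq:example}, $\E T^8\to105$ as
$p\to\infty$, so A\ref{a:moment} holds for large $p$. Fix $p$ and put
$\varrho=3/(p+6)$. The central limit theorem and the values of $V$ and $h$
found above give
\[
 \Big(\sqrt{n/2}\,\hat a,\ \frac{\sum_iT_iB_i}{\sqrt{n(1+6/p)}}\Big)
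 \overset{D}{\longrightarrow}
 \big(\xi,\ \sqrt\varrho\,\xi+\sqrt{1-\varrho}\,\xi'\big),
\]
where $\xi$ and $\xi'$ are independent $N(0,I_p)$ vectors. Centering is
negligible, and the sandwich variance converges to $1+6/p$ uniformly over unit
weight vectors. Projecting on $\xi/|\xi|$ proves \eqref{eq:limit}. Letting $p$
grow slowly with $n$ yields the limit $N(\sqrt3,1)$, and with it all the lower
bounds.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:fwer}: The variance filter.}

\begin{proof}
Every retained null biomarker is among the $m$ most variable null biomarkers.
The vector of null biomarkers satisfies A\ref{a:normal}--A\ref{a:null}.
Choosing its $k$th most variable coordinate, with either fixed sign, is a
moment filter of that vector. The expected number of nulls reported is
therefore at most $2m\pi_n(x)$, or $2m\pi_n(x+0.4)$ for the larger threshold.
Apply Theorem~\ref{thm:main}.
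\end{proof}

\noindent\textbf{Theorem~\ref{thm:bad}: Failure without joint normality.}

\begin{proof}
The true regression satisfies $\bar Q(0,W)+\bar Q(1,W)=1$, so
$T=(2A-1)(2Y-1)=S$. Let $\psi(g)=|g|\operatorname{sign}(g^2-2\log2)$. For a
standard normal $G$ and $t\ge0$,
\[
 \E[|G|;|G|>t]=\sqrt{2/\pi}\,e^{-t^2/2},\qquad
 \E[|G|^3;|G|>t]=\sqrt{2/\pi}\,(t^2+2)e^{-t^2/2}.
\]
Hence $\E\psi(G)=0$, and the correlation of $\psi(G)$ with $G^2$ is
$\rho=2\log2/\sqrt\pi$. It follows that $\E[TB_j]=0$ and $\E[B_jB_l]=0$ for
$j\ne l$. Each $B_j$ is symmetric with $|B_j|=|G_j|$, so it is standard
normal.

Put $L=\sqrt{2\log p}$, $N_j=n^{-1/2}\sum_i\psi(G_{ij})$ and
$U_j=(2n)^{-1/2}\sum_i(G_{ij}^2-1)$. The pairs $(N_j,U_j)$ are independent
across $j$. We use Cram\'er's moderate deviation theorem
\cite[Thm.~3.7.1]{dz}: a standardized sum of i.i.d.\ variables with an
exponential moment exceeds $t$ with probability $\exp\{-(1+o(1))t^2/2\}$ when
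$t\to\infty$ and $t=o(\sqrt n)$. Thus the $m$ largest $U_j$ equal
$L\{1+o_P(1)\}$, and for each fixed real $\delta$,
\begin{equation}\label{eq:max}
 \max_j(U_j-\delta N_j)\le L\{\sqrt{1-2\delta\rho+\delta^2}+o_P(1)\}.
\end{equation}

Uniformly in $j$, the quantities $\bar B_j$, $\hat\Sigma_{jj}-1$ and
$\hat\Psi_j$ are $O_P(L/\sqrt n)$. Also
$\max_{i,j}|B_{ij}|=O_P(\sqrt{\log(np)})$. As $\log p=o(\sqrt n)$, every
residual in the denominator of $Z_j$ has absolute value $1+o_P(1)$, uniformly.
Hence, uniformly in $j$,
\[
 \sqrt{n/2}\,(\hat\Sigma_{jj}-1)=U_j+o_P(1),\qquad Z_j=N_j+o_P(L).
\]
Each retained biomarker therefore has $U_j/L\to1$ in probability. By
\eqref{eq:max},
\[
 \delta N_j/L\ge1-\sqrt{1-2\delta\rho+\delta^2}-o_P(1).
\]
Dividing by $\delta$ and letting $\delta\to0$ from each side gives
$N_j/L\to\rho$. All $m$ nominal $p$-values tend to zero, and all the
hypotheses are null.
\end{proof}

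\end{document}
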